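\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\Psh}{P^{\mathrm{sh}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\title{Rounding blinded outcomes for randomization tests of treatment benefit}
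\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomization test of the sharp null stays exact when its statistic and its inference fold are chosen from blinded outcomes. Rejections are usually read as evidence of benefit, but this reading is not protected: the selection rule of adaptive sample splitting can report benefit with probability tending to one when every unit is harmed. We determine the order of the correction that a claim of benefit requires, for the Bernoulli$(1/2)$ design and statistics built from bounded nondecreasing scores. The $n$ outcomes are rounded to an integer scale, on which they have root mean square $M\ge1$. The scores on each of $L$ folds may depend on arbitrary learners fitted to the other folds and on $b$ further bits. We construct $p$-values that are valid in finite samples for the hypothesis that at most $r$ units of a subgroup benefit, with no outcome model and no stability condition. For $r=0$, unless the data show overall harm, the correction to the statistic is $O(\Pi\sqrt n)$, where $\Pi=\min\{M,[L(b+1)\min(1,M/\sqrt n)]^{1/2}\}$. It is therefore $o(\sqrt n)$ when $L(b+1)M=o(\sqrt n)$. When $\Pi$ is large, this order is optimal in the worst case among all tests that are valid for every such analysis. In a Gaussian linear model with dimension proportional to $n$, our test has the local power of the normal-theory $t$-test.
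\end{abstract}

\section{Introduction}

\subsection{Blinded analyses and claims of benefit}

Subgroup analyses of randomized trials are carried out to find the patients whom a treatment helps. Randomization tests offer unusual freedom in this task. Under Fisher's sharp null the outcomes do not depend on the assignments. The analyst may therefore study the \emph{blinded} data, meaning the covariates and outcomes without the assignments, by any method before choosing a test. AdaSplit \citep{zg} makes full use of this freedom. It fits an outcome model to the blinded data, and it uses each unit's own outcome to decide whether that unit's assignment is spent on estimation or kept for testing. The resulting subgroup $p$-values are valid and independent.

This guarantee only supports the conclusion that the treatment changes something. To conclude that it helps someone, one must reject the \emph{bounded null} that no unit benefits. For a prespecified monotone statistic, the same $p$-value serves both purposes \citep{caughey}. After a blinded look it does not. If the treatment harms a unit, however slightly, then the outcome of that unit depends on its assignment, and the analyst is no longer blind to it.

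We ask how much an analyst can learn from blinded outcomes, with unrestricted learners, and still make a claim of benefit that is valid in finite samples. The answer is governed by the number of digits of each outcome that the analyst sees.

\subsection{Our contributions}

We work in the Bernoulli$(1/2)$ design, with statistics that sum nondecreasing scores in $[-1,1]$ over the units. Outcomes are rounded before the analyst sees them. Their root mean square, measured in grid steps, is the \emph{resolution} $M$. An analysis has complexity $(L,b)$ if its scores on each of $L$ folds are chosen from a list of $2^b$ candidates, and the list is built from the other folds in an arbitrary way. Cross-fitting a black-box learner has $b=0$. For a subgroup of $n$ units, define
\begin{equation}\label{eq:Pi}
\Pi(n,M)=\min\Big\{M,\ \sqrt{L(b+1)\min(1,M/\sqrt n)}\Big\}.
\end{equation}
After showing in Section~\ref{sec:fail} that both AdaSplit's selection rule and blinded cross-fitting can fail under the bounded null, we prove the following.
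\begin{enumerate}
\item \emph{Validity} (Theorem~\ref{thm:valid}). Subtracting an explicit slack from the statistic gives a finite-sample valid $p$-value for the hypothesis that at most $r$ units benefit. Outside an event of prescribed small probability, the null $p$-values of disjoint subgroups equal conditionally independent valid $p$-values.
\item \emph{Size of the correction} (Theorem~\ref{thm:power}). For $r=0$, unless the data show significant overall harm, the slack is $O(\Pi\sqrt n)$. It is negligible on the usual $\sqrt n$ scale when $L(b+1)M=o(\sqrt n)$.
\item \emph{Optimality} (Theorems~\ref{thm:sim} and~\ref{thm:lower}). Consider any test whose level is guaranteed for all analyses of complexity $(L,b)$. When $\Pi$ is large, there are alternatives with signal of order $\Pi\sqrt n$ against which it has almost no power. In particular, if $M\ge\sqrt n$, a blinded choice among $2^b$ analyses costs the same order as a Bonferroni correction for an unblinded choice.
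\item \emph{Efficiency} (Proposition~\ref{prop:local}). In a Gaussian linear model with $\gamma n$ covariates, $0<\gamma<1$, our test has the efficiency $1-\gamma$ of the $t$-test. Fitting least squares on a separate fold, which also gives finite-sample validity, has efficiency at most $(1-\sqrt\gamma)^2$.
\end{enumerate}

One observation drives both bounds. Under the bounded null, a rounded outcome can reveal an assignment only if the treatment lowers it by at least one grid step. These changes all point the same way, and the unadjusted treatment contrast has noise of order $M\sqrt n$. So no more than about $M\sqrt n$ assignments can leak without the harm becoming visible. We show that this many can indeed leak undetected.

\subsection{Related work}

We discuss three areas: model-assisted randomization tests, tests of weaker nulls, and inference after data-dependent choices.

Fitting models to blinded outcomes goes back at least to \citet{rosenbaum}. \citet{ibet} and \citet{zg} also reveal assignments adaptively, and \citet{zheng} estimate treatment effects up to sign from blinded panel data. Their finite-sample guarantees concern nulls of no effect. The first step of our validity proof is the invariance argument of \citet[Theorem~2]{zg}, applied to a subset of the units.

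The closest earlier work is that of \citet{caughey}. They prove validity under bounded nulls for effect-increasing statistics, and they obtain bounds on the number of units that benefit. The monotonicity in our Lemma~\ref{lem:flip} is a case of their argument. \citet{kim} adapt over a prespecified collection of rank statistics; see also \citet{duli}. A statistic chosen by a black box from blinded outcomes need not be effect increasing, so these results do not apply to it. \citet{icube} consider nonpositive effects in an interactive procedure for individual-level discoveries. \citet{wangchan} allow general prediction models under the null of zero average effect, with asymptotic guarantees that assume stable predictions. Our null is more restrictive than theirs, but our guarantee holds in finite samples for every learner.

It is known that blinded data can reveal assignments and inflate error rates, for example through secondary endpoints \citep{posch,zebrowska}. \citet{fisher} shows, in the converse setting, that hiding the outcomes need not prevent snooping bias. Requiring validity for every selection rule follows \citet{berk}. Description length and rounding are established tools in adaptive data analysis \citep{dwork,blum}, where they limit the total information released. Here every rounded outcome is released, and it is the one-sided null that limits how many of them are informative about the assignments. Our lower bound for cross-fitting uses the parity strategy from hat-guessing games; see \citet{butler} for such games.

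\subsection{Notation \& assumptions}

Unit $j\in[n]$ has baseline covariates $X_j$, an assignment $Z_j\in\{0,1\}$, and real potential outcomes $Y_j(0),Y_j(1)$. Larger outcomes are better. The covariates and potential outcomes form the \emph{population}, which is fixed unless stated otherwise. We write $S_j=2Z_j-1$. The next two assumptions hold throughout.

\begin{assumption}
The assignments $Z_1,\dots,Z_n$ are independent Bernoulli$(1/2)$ variables.
\end{assumption}

\begin{assumption}
The observed outcome of unit $j$ is $Y_j=Y_j(Z_j)$.
\end{assumption}

The subgroups $\cS_1,\dots,\cS_K$ are disjoint and prespecified, with sizes $n_k$. The signs $\tilde S_j$ are an independent copy of the $S_j$, and $\tP$ is probability over them with everything else held fixed. We write $\|\cdot\|$ for the Euclidean norm, $\clip(x)=\max\{-1,\min(x,1)\}$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. A variable $P$ is a \emph{valid} $p$-value if $\PP(P\le u)\le u$ for all $u\in[0,1]$.

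\section{Randomization tests for subgroup benefit}

\subsection{Blinded randomization tests}

Unit $j$ \emph{benefits} if $Y_j(1)>Y_j(0)$ and is \emph{harmed} if $Y_j(1)<Y_j(0)$. We test
\[
H_{k,r}:\ \text{at most $r$ units of $\cS_k$ benefit}.
\]
Thus $H_{k,0}$ is the bounded null for subgroup $k$. Fix a nondecreasing map $w$ before the trial, and put $W_j=w(Y_j)$.

\begin{definition}\label{def:blind}
A \emph{blinded analysis} starts from $X_{[n]}$, $W_{[n]}$ and an independent random seed. It may open units one at a time, learning $(Y_j,Z_j)$ for each, and it stops when it chooses. It then reports nondecreasing \emph{scores} $g_j:\mathbb R\to[-1,1]$ such that $g_j(Y_j)=0$ for every opened unit. Each decision uses only what has been seen so far. The opened units form the nuisance fold $\cI$, and the rest form the inference fold $\cJ$.
\end{definition}

The statistic, its randomized version, and the sharp-null $p$-value are
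\[
T_k=\sum_{j\in\cS_k}S_jg_j(Y_j),\qquad
\tilde T_k=\sum_{j\in\cS_k}\tilde S_jg_j(Y_j),\qquad
\Psh_k=\tP\{\tilde T_k\ge T_k\}.
\]
In this design, the augmented inverse probability weighted (AIPW) statistic of \citet{zg} equals $2\sum_{j\in\cJ\cap\cS_k}S_j\{Y_j-\hat\mu(X_j)\}$. So, up to scaling, AdaSplit is a blinded analysis with $w(y)=y$.

\subsection{Two failures under the bounded null}\label{sec:fail}

Let $\mu(x)$ be the mean outcome pooled over both arms, $\tau(x)$ the conditional average treatment effect, and $\nu^2$ a working noise variance. AdaSplit's certainty score is
\[
C_j=\tanh\big\{|Y_j-\mu(X_j)|\,|\tau(X_j)|/(2\nu^2)\big\}.
\]
Its selection rule repeatedly opens the unit that minimizes $\sign\{\tau(X_j)\}C_j$.

\begin{proposition}\label{prop:fail}
Let $K=1$ and $0<\alpha<1/2$. Each of the following occurs along a sequence of populations in which every unit is harmed by the same amount.
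\begin{enumerate}
\item[(a)] Run AdaSplit's selection rule with the true $\mu$ and $\tau$, from an empty nuisance fold until half of the units remain. The one-sided AIPW $p$-value for benefit tends to zero in probability.
\item[(b)] Use the scores $\sign(y-\hat\mu_j)$, where $\hat\mu_j$ is cross-fitted on the unrounded blinded outcomes with $L\ge2$ folds. For a suitable learner,
\[
\PP(\Psh_1\le\alpha)\to\tfrac12\,\PP\Big(L^{-1/2}\sum_{l=1}^L|G_l|>z_\alpha\Big),
\]
where the $G_l$ are independent standard normal variables. The limit is $2\alpha(1-\alpha)$ for $L=2$, and it tends to $1/2$ as $L$ grows.
\end{enumerate}
\end{proposition}

Neither part contradicts \citet{zg}, because the sharp null is false in both. In part (a), selection makes a unit's contribution a non-monotone function of its outcome. Part (b) shows that monotone scores and cross-fitting together are still insufficient.

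\section{Rounded blinding}

\subsection{Corrected $p$-values}

From now on $w$ is a \emph{rounding map}: it is nondecreasing, and any two of its distinct values differ by at least one. The main example is the nearest integer to $(y-y_0)/\Delta$, for a prespecified centre $y_0$ and grid width $\Delta$. We also fix a partition of $[n]$ into folds $\cF_1,\dots,\cF_L$, which may cut across the subgroups.

\begin{definition}\label{def:complex}
A blinded analysis has \emph{complexity} $(L,b)$ if, for each $l$, the vector $(g_j)_{j\in\cF_l}$ always belongs to a list of at most $2^b$ vectors of scores. The list must be determined by $X_{[n]}$, the seed, and $(Y_i,Z_i)_{i\notin\cF_l}$. We allow $b=\infty$, which is no restriction.
\end{definition}

Nothing is assumed about how a list is computed from the other folds. The choice within a list may use everything that the analyst has seen, including the rounded outcomes of the fold itself.

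Fix $\varepsilon\in(0,1/3)$ and put $t=\sqrt{2\log(1/\varepsilon)}$. Let $A_k=\sum_{j\in\cS_k}S_jW_j$ be the unadjusted contrast. To test $H_{k,r}$, compute
\begin{align}
\hat N_k&=\min\Big\{n_k,\ r+t^2+4\big[(t+\sqrt r)\|W_{\cS_k}\|-A_k\big]_+\Big\},\label{eq:N}\\
s_k&=\min\Big\{2\hat N_k,\ r+2\sqrt{\hat N_kL(2b+t^2)}\Big\},\label{eq:s}\\
\hat P_k&=\min\Big\{1,\ 3\varepsilon+\tP\{\tilde T_k\ge T_k-s_k\}\Big\}.\label{eq:P}
\end{align}
Here $\hat N_k$ is an upper confidence bound on the number of units whose rounded outcome depends on their assignment. The slack $s_k$ bounds what the analyst can gain from those units. No model is refitted in \eqref{eq:P}.

\subsection{Algorithm of rounded AdaSplit}\label{sec:alg}

The following version of AdaSplit fits Definition~\ref{def:complex}. Fix a clipping level $G$, a number of rounds $R$, and a family of at most $2^{b_0}$ pairs $(\tau,c)$, where $\tau$ is a function of the covariates and $c\ge0$. Linear functions with coefficients stored to finite precision are an example.
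\begin{enumerate}
\item For each fold, fit any learner to $(X_i,W_i)_{i\notin\cF_l}$. Let $\hat\mu_j$ be its prediction for $j\in\cF_l$.
\item In round $q=1,\dots,R$, choose $(\hat\tau_q,c_q)$ from the family, using everything seen so far. Open all units with $|W_j-\hat\mu_j|\,\hat\tau_q(X_j)\le c_q$.
\item Compute \eqref{eq:P} with $b=Rb_0$ and
\[
g_j(y)=\clip\Big(\frac{w(y)-\hat\mu_j}{G}\Big)\,
\one\big\{|w(y)-\hat\mu_j|\,\hat\tau_q(X_j)>c_q\text{ for all }q\big\}.
\]
\end{enumerate}
Step 2 thresholds the estimated signed certainty score. Since $c_q\ge0$, each $g_j$ is either identically zero or a clipped residual set to zero on an interval around $\hat\mu_j$. It is therefore nondecreasing. Given the other folds, the scores on $\cF_l$ are determined by the $R$ chosen pairs, so the complexity is $(L,Rb_0)$. Taking $R=0$ gives black-box covariate adjustment with every unit used for testing.

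\subsection{Validity}

\begin{theorem}\label{thm:valid}
Fix any population, rounding map, and blinded analysis of complexity $(L,b)$. Fix $r_1,\dots,r_K$, let $\hat P_k$ be the $p$-value \eqref{eq:P} for $H_{k,r_k}$, and let $\cK_0$ index the true hypotheses.
\begin{enumerate}
\item[(a)] For every $k\in\cK_0$, $\hat P_k$ is a valid $p$-value.
\item[(b)] There are a $\sigma$-field $\cH$ and variables $P_k^*$, $k\in\cK_0$, with $\PP(P_k^*\ne\hat P_k)\le2\varepsilon$. Given $\cH$, the $P_k^*$ are independent valid $p$-values, and the $\hat P_k$ with $k\notin\cK_0$ are constants.
\end{enumerate}
\end{theorem}

By part (b), closed testing \citep{marcus} with Fisher's combination at level $\alpha$ has family-wise error rate at most $\alpha+2K\varepsilon$. The procedure of \citet{bh} has false discovery rate at most $\alpha+2K\varepsilon$. By part (a), the smallest $r$ for which $H_{k,r}$ is not rejected is a $1-\alpha$ lower confidence bound on the number of units in $\cS_k$ that benefit. A single blinded analysis serves all values of $r$.

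A different slack is available for scores that rise at every grid step, as residual scores do.

\begin{proposition}\label{prop:steep}
Let $r_1=\dots=r_K=0$ and $\delta>0$. Suppose that every score $g$ in the lists satisfies
\begin{equation}\label{eq:steep}
g(y')-g(y)\ge\delta\quad\text{or}\quad g(y)\le0\le g(y')
\qquad\text{whenever }w(y)<w(y').
\end{equation}
Then Theorem~\ref{thm:valid} holds with $s_k=2L(2b+t^2)/\delta$. If the second alternative in \eqref{eq:steep} always holds, then the uncorrected $\Psh_k$, $k\in\cK_0$, are valid and independent given $\cH$, even for $b=\infty$.
\end{proposition}

The scores of Section~\ref{sec:alg} satisfy \eqref{eq:steep} with $\delta=1/G$ if the range of $w$ and the predictions lie in an interval of length $G$. The last statement covers AdaSplit itself for a binary outcome, provided that the fitted means lie in $[0,1]$. Under that proviso, the $p$-values in the blood pressure example of \citet{zg} are valid for the bounded null.

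\subsection{Power analysis}

Let $M_k=\max\{1,\|W_{\cS_k}\|/\sqrt{n_k}\}$ be the resolution in subgroup $k$. Let $\sigma_k^2=\sum_{j\in\cS_k}g_j(Y_j)^2$ be the variance of the reference distribution.

\begin{theorem}\label{thm:power}
The following statements hold for every data set.
\begin{enumerate}
\item[(a)] If $r=0$ and $A_k\ge-t\|W_{\cS_k}\|$, then the slack \eqref{eq:s} satisfies
\[
s_k\le36\log(1/\varepsilon)\,\Pi(n_k,M_k)\sqrt{n_k}.
\]
\item[(b)] For any slack $s_k\ge0$ in \eqref{eq:P}, if $\sigma_k>0$ then
\[
0\le\hat P_k-\Psh_k\le3\varepsilon+\frac{s_k+3}{2\sigma_k}.
\]
\item[(c)] If $3\varepsilon<\alpha<1$ and $T_k\ge s_k+\sqrt{2n_k\log\{1/(\alpha-3\varepsilon)\}}$, then $\hat P_k\le\alpha$.
\end{enumerate}
Moreover, if no unit of $\cS_k$ is harmed, then $A_k\ge-t\|W_{\cS_k}\|$ with probability at least $1-\varepsilon$.
\end{theorem}

The condition in part (a) says that the unadjusted contrast shows no significant harm. Suppose that it holds, that $\sigma_k$ has order $\sqrt{n_k}$, and that $L(b+1)M_k=o(\sqrt{n_k})$. Letting $\varepsilon\to0$ slowly then gives $\hat P_k-\Psh_k\to0$, so the stronger conclusion costs nothing asymptotically. For outcomes of unit scale, the requirement is that the grid width be large compared with $L(b+1)/\sqrt{n_k}$. The grid may still shrink to zero.

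\subsection{Optimality}\label{sec:lower}

We now take $K=1$ and let outcomes lie in $\mathbb Z+\frac12$, with $w(y)=\lfloor y\rfloor+\frac12$, so that $W_j=Y_j$. For $M\ge1$, let $f_M(y)\propto e^{-|y|/M}$ be the discrete Laplace distribution on $\mathbb Z+\frac12$. Its root mean square lies between $M/2$ and $2M$.

In the \emph{$\rho$-unblinded experiment}, the treatment has no effect and the outcomes are independent draws from $f_M$. Independently for each unit, the analyst secretly receives a report $O_j$, which equals $S_j$ with probability $\rho$ and $0$ otherwise. The next theorem shows that a blinded analyst can imitate this experiment under the bounded null.

\begin{theorem}\label{thm:sim}
Let $M\ge1$ and $\rho\in(0,1]$. There is a distribution over populations in which no unit benefits, with the following property. For each of these populations there are randomized rules, one per unit, that compute $O_j$ from $Y_j$ alone. The resulting joint law of $(Y_{[n]},Z_{[n]},O_{[n]})$ is within total variation distance $3\rho\sqrt n/M$ of its law in the $\rho$-unblinded experiment.
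\end{theorem}

A small multiple of $\min(n,M\sqrt n)$ assignments can thus leak without any test on the complete data being able to tell.

To turn this into a bound on power, fix integers $L\ge1$ and $b\ge0$ with $(L,b)\ne(1,0)$. Put $B=L\max(b,1)$ and suppose that $B$ divides $n$. Split the units into $B$ equal blocks, with $\max(b,1)$ blocks in each fold. A \emph{plan} $\omega\in\{-1,1\}^B$ selects the blocks to be tested: for $j$ in block $c$, its score is $g_j(y)=\one\{\omega_c=1\}\sign(y)$.

A \emph{test} is any function $\psi(Y_{[n]},Z_{[n]},\omega)\in[0,1]$. It may depend on $M$, the folds and the blocks, but not on the algorithm that chose $\omega$. Call it \emph{uniformly valid} if $\EE\psi\le\alpha$ for every population in which no unit benefits and every blinded analysis of complexity $(L,b)$ that reports a plan. By Theorem~\ref{thm:valid}, rejecting when $\hat P_1\le\alpha$ is uniformly valid.

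\begin{theorem}\label{thm:lower}
In this setting, let $M\ge1$ and $\eta\in(0,1]$. There is a joint distribution of a population and a plan, both drawn independently of the assignments, under which:
\begin{enumerate}
\item[(a)] the observed outcomes are independent draws from $f_M$, independent of $Z_{[n]}$;
\item[(b)] $\EE T_1\ge\eta\,\Pi(n,M)\sqrt n/6$ and $\Var T_1\le n$;
\item[(c)] every uniformly valid test has power at most $\alpha+3\eta$ if $b\ge1$, and at most $2\alpha+6\eta$ if $b=0$.
\end{enumerate}
\end{theorem}

In these alternatives the plan is honestly prespecified. It selects the blocks in which more units benefit than are harmed. By part (a), the resolution is $O_{\PP}(M)$, and the condition of Theorem~\ref{thm:power}(a) holds with probability at least $1-\varepsilon$. For such data, our test rejects once $T_1$ exceeds a large multiple of $(1+\Pi)\sqrt n$. Theorem~\ref{thm:lower} says that a small multiple of $\Pi\sqrt n$ is not enough for any uniformly valid test. If $\Pi\to\infty$ and $\eta=\Pi^{-1/2}$, the uncorrected test has power tending to one, while uniformly valid tests have power at most $2\alpha+o(1)$.

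Two special cases are worth noting. If $L=1$ and $M\ge\sqrt n$, then $\Pi\asymp\sqrt b$, which is the order of the Bonferroni correction for $2^b$ tests. If $L=n$, $b=0$ and $M\le\sqrt n$, then $\Pi=M$. So leave-one-out fitting needs a correction of the same order as completely unrestricted fitting.

\section{Power in a high-dimensional model}

When the outcome model is easy to learn, a vanishing fraction of the sample can be set aside to fit it. Rounded blinding matters when the learner needs most of the data. We illustrate this in the Gaussian working model of \citet{zg}. The next assumption is used only to compute power.

\begin{assumption}\label{ass:gauss}
There is one subgroup, and the units are independent and identically distributed with
\[
Y_j(z)=\mu(X_j)+(z-\tfrac12)h/\sqrt n+\zeta_j.
\]
Here $h>0$ and $\nu>0$ are fixed, and $\zeta_j\sim N(0,\nu^2)$ is independent of $X_j$. The function $\mu$ and the law of $X_j$ may vary with $n$, but $\EE\mu(X_j)^2$ stays bounded.
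\end{assumption}

Let $w(y)$ be the nearest integer to $y/\Delta$, with $\Delta=n^{-1/8}$. Use $L=\lceil n^{1/8}\rceil$ folds whose sizes differ by at most one, and take $b=r=0$ and $\varepsilon=1/n$. Let $\hat\mu_j$ be a prediction of $Y_j$ from $X_j$, fitted to the covariates and rounded outcomes of the other folds. Set $g_j(y)=\clip\{(y-\hat\mu_j)/\log n\}$.

\begin{proposition}\label{prop:local}
Suppose that Assumption~\ref{ass:gauss} holds, and put $a_j=\mu(X_j)-\hat\mu_j$.
\begin{enumerate}
\item[(a)] If $\max_j|a_j|=o_{\PP}(\log n)$ and $n^{-1}\sum_ja_j^2$ converges in probability to a constant $m$, then
\[
\PP(\hat P_1\le\alpha)\to\Phi\Big(\frac{h}{2\sqrt{\nu^2+m}}-z_\alpha\Big).
\]
\item[(b)] Let $X_j\sim N(0,I_d)$ with $d/n\to\gamma\in(0,1)$, and let $\mu(x)=x^\top\beta$. If the learner is least squares of $\Delta W_i$ on $X_i$, then the limiting power is $\Phi\{h\sqrt{1-\gamma}/(2\nu)-z_\alpha\}$.
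\end{enumerate}
\end{proposition}

The limit in part (b) is that of the one-sided $t$-test for treatment in the correctly specified linear model. The exactness of the $t$-test relies on that model, whereas $\hat P_1$ is valid for every population.

For comparison, fit least squares on a fraction $u>\gamma$ of the units and test on the rest. The same calculation replaces the efficiency $1-\gamma$ by $(1-u)(1-\gamma/u)\le(1-\sqrt\gamma)^2$. At $\gamma=1/4$, the efficiency is $3/4$ for rounded blinding and at most $1/4$ for this split. The ratio grows without bound as $\gamma\to1$.

\section{Discussion}

Blinding protects a test of no effect completely. For a test of benefit, a blinded look at resolution $M$ is, in the worst case, comparable to a secret look at $\min(n,M\sqrt n)$ assignments. Rounding controls this number, and cross-fitting limits what can be done with it. We close with the limits of these results.

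\textbf{Constants.} Our bounds match in order only, and only when $\Pi$ is large. The constants in \eqref{eq:N} and \eqref{eq:s} are conservative, and the slack can amount to several standard errors in a trial of ten thousand units. We have not run numerical experiments. Sharper constants would be needed for routine use.

\textbf{Specific learners.} The analysis behind Theorem~\ref{thm:lower} is tailored to the population, as a guarantee over all populations and all analyses must allow. A particular stable algorithm may need a smaller correction.

\textbf{Other designs and other data.} We have treated only the Bernoulli$(1/2)$ design. Under complete randomization, leaked assignments also carry information about the remaining ones. We have also assumed that the analyst sees no other post-treatment variable for the unopened units, since the bounded null places no limit on what such a variable reveals.

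\appendix

\section{Technical proofs}

We repeatedly use Hoeffding's bounds for a fixed vector $c\neq0$:
\[
\EE e^{\lambda\sum_jS_jc_j}\le e^{\lambda^2\|c\|^2/2},\qquad
\PP\Big(\sum_jS_jc_j\ge x\Big)\le e^{-x^2/(2\|c\|^2)}\quad(x\ge0).
\]
For a vector $x$, let $p(x)=\PP\{\sum_{j\in F}x_j\le0\}$, where $F$ is a uniformly random subset of the coordinates. The next lemma combines the monotonicity argument of \citet{caughey} with the self-normalized bound for symmetric variables \citep[see][]{efron}.

\begin{lemma}\label{lem:flip}
Let $S_j$ be independent fair signs, $c$ a fixed vector, and $x$ a random vector with $x_j\le S_jc_j$ for all $j$. Then $p(x)$ is a valid $p$-value, and $\PP(\sum_jx_j>t\|x\|)\le e^{-t^2/2}$.
\end{lemma}

\begin{proof}
The function $p$ is nonincreasing in each coordinate, so $p(x)\ge p((S_jc_j)_j)$. Taking $F=\{j:\tilde S_j\ne S_j\}$ shows that the right side equals $\tP\{\sum_j\tilde S_jc_j\ge\sum_jS_jc_j\}$. This is an ordinary randomization $p$-value, which proves the first claim. Also $p(x)=\tP\{\sum_j\tilde S_jx_j\ge\sum_jx_j\}$. By Hoeffding's bound, $\sum_jx_j>t\|x\|$ therefore implies $p(x)\le e^{-t^2/2}$. The second claim now follows from the first.
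\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}

\begin{proof}
(a) Let $n$ be even, with no covariates. Give half of the units $(Y_j(1),Y_j(0))=(-\frac32,-\frac12)$ and the other half $(\frac12,\frac32)$. Then $\mu=0$ and $\tau=-1$, so the rule opens units in decreasing order of $|Y_j|$.

Independently across units, $S_jY_j$ equals $\frac12$ or $-\frac32$ with equal probability. The number of units with $|Y_j|=\frac32$ is $n/2+O_{\PP}(\sqrt n)$, so only $O_{\PP}(\sqrt n)$ of them remain in $\cJ$. Hence $\sum_{j\in\cJ}S_jY_j=n/4+O_{\PP}(\sqrt n)$, while $\sum_{j\in\cJ}Y_j^2\le9n/8$. The $p$-value tends to zero by Hoeffding's bound.

(b) Let $Y_j(0)=0$ and $Y_j(1)=-\delta$ for any $\delta\in(0,1)$, so that each outcome determines its assignment. Take folds of equal odd size, and put $\Gamma_l=\sum_{j\in\cF_l}S_j$. For $j\in\cF_l$, let the learner predict $\hat\mu_j=-\prod_{l'\ne l}\sign(\Gamma_{l'})$. Then $g_j(Y_j)=-\hat\mu_j$, and
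\[
T_1=\Big(\prod_{l=1}^L\sign(\Gamma_l)\Big)\sum_{l=1}^L|\Gamma_l|.
\]
The product is a fair sign that is independent of the sum. The reference distribution is that of a sum of $n$ fair signs, so the central limit theorem gives the stated limit.

For $L=2$, $(|G_1|+|G_2|)/\sqrt2$ is the maximum of two independent absolute standard normal variables. The limit is then $\{1-(1-2\alpha)^2\}/2=2\alpha(1-\alpha)$. As $L\to\infty$ it tends to $1/2$ by the law of large numbers.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
Write $V_j=S_jg_j(Y_j)$. For a set $\mathcal A$ of units, put $T(\mathcal A)=\sum_{j\in\mathcal A}V_j$ and $\tilde T(\mathcal A)=\sum_{j\in\mathcal A}\tilde S_jg_j(Y_j)$. With $F=\{j:\tilde S_j\ne S_j\}$,
\begin{equation}\label{eq:flip}
\tilde T(\mathcal A)-T(\mathcal A)=-2\sum_{j\in F\cap\mathcal A}V_j.
\end{equation}
Let $m_j=\{g_j(Y_j(1))+g_j(Y_j(0))\}/2\in[-1,1]$. Since $g_j$ is nondecreasing,
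\begin{equation}\label{eq:mid}
V_j=S_jm_j+\frac{g_j(Y_j(1))-g_j(Y_j(0))}2\le S_jm_j+\one\{j\text{ benefits}\}.
\end{equation}
For $k\in\cK_0$, define the nonrandom sets
\[
\cD_k=\{j\in\cS_k:\ j\text{ benefits, or }w(Y_j(1))\ne w(Y_j(0))\},\qquad \cN_k=\cS_k\setminus\cD_k,
\]
and let $\cN=\bigcup_{k\in\cK_0}\cN_k$. When $k$ is fixed we write $r$ for $r_k$.

\medskip\noindent\emph{Step 1: the units in $\cN_k$ give a valid $p$-value.}
Condition on the seed and on $(S_j)_{j\notin\cN}$. This fixes $W_{[n]}$, because $W_j$ does not depend on $S_j$ for $j\in\cN$. Each decision of the analysis is then a function of the assignments opened so far. Changing unopened assignments in $\cN$ therefore changes neither $\cI$ nor the scores.

Let $\cH$ be generated by the seed, $(S_j)_{j\notin\cN}$, $\cI$ and $S_{\cI}$. Given $\cH$, the scores are fixed, and the $S_j$ with $j\in\cN\cap\cJ$ are independent fair signs. Since $V_j=0$ on $\cI$, identity \eqref{eq:flip} gives
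\[
P_k^0:=\tP\{\tilde T(\cN_k)\ge T(\cN_k)\}=p\big((V_j)_{j\in\cN_k\cap\cJ}\big).
\]
No unit of $\cN_k$ benefits. By \eqref{eq:mid} and Lemma~\ref{lem:flip}, $P_k^0$ is valid given $\cH$.

\medskip\noindent\emph{Step 2: $\PP(|\cD_k|>\hat N_k)\le\varepsilon$.}
Let $\mathcal U$ be the set of units of $\cS_k$ that do not benefit, and put $N=|\cD_k\cap\mathcal U|$. For $j\in\mathcal U$, define
\[
x_j=S_jW_j+\tfrac12\one\{j\in\cD_k\},\qquad c_j=w(Y_j(1))+\tfrac12\one\{j\in\cD_k\}.
\]
If $j\notin\cD_k$ or $S_j=1$, then $x_j=S_jc_j$. Otherwise $w(Y_j(0))\ge w(Y_j(1))+1$, and so $x_j=-w(Y_j(0))+\frac12\le-c_j$. Thus Lemma~\ref{lem:flip} applies, and with probability at least $1-\varepsilon$,
\[
\sum_{j\in\mathcal U}S_jW_j+\frac N2\le t\|x\|\le t\|W_{\cS_k}\|+\frac{t\sqrt N}2\le t\|W_{\cS_k}\|+\frac N4+\frac{t^2}4.
\]
At most $r$ units of $\cS_k$ lie outside $\mathcal U$. By Cauchy--Schwarz, the sum on the left is at least $A_k-\sqrt r\|W_{\cS_k}\|$. Hence $N\le t^2+4\{(t+\sqrt r)\|W_{\cS_k}\|-A_k\}$. The claim follows because $|\cD_k|\le\min(n_k,N+r)$.

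\medskip\noindent\emph{Step 3: the contribution of $\cD_k$.}
For $b<\infty$ we show that
\begin{equation}\label{eq:TD}
\PP\Big\{T(\cD_k)>r+\sqrt{|\cD_k|L(2b+t^2)}\Big\}\le\varepsilon.
\end{equation}
We may assume that $\cD_k$ is nonempty. By \eqref{eq:mid}, $T(\cD_k)\le r+\sum_lQ_l$, where $Q_l=\sum_{j\in\cD_k\cap\cF_l}S_jm_j$.

Given the seed and $(S_i)_{i\notin\cF_l}$, the list for fold $l$ is fixed. So $Q_l$ is one of at most $2^b$ sums of fair signs with fixed coefficients in $[-1,1]$. Bounding the maximum of their exponentials by the sum gives, for $\lambda>0$,
\[
\EE e^{\lambda LQ_l}\le2^b\exp\big(\lambda^2L^2|\cD_k\cap\cF_l|/2\big).
\]
The $Q_l$ may be arbitrarily dependent, but H\"older's inequality yields
\[
\EE e^{\lambda\sum_lQ_l}\le\prod_{l=1}^L\big(\EE e^{\lambda LQ_l}\big)^{1/L}\le2^b\exp\big(\lambda^2L|\cD_k|/2\big).
\]
By Chernoff's bound, the probability in \eqref{eq:TD} is at most $2^be^{-b-t^2/2}\le\varepsilon$.

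\medskip\noindent\emph{Step 4: comparison of the $p$-values.}
Let $\Omega_k$ be the event that $|\cD_k|\le\hat N_k$ and, if $b<\infty$, that the event in \eqref{eq:TD} does not occur. Then $\PP(\Omega_k^c)\le2\varepsilon$. On $\Omega_k$,
\begin{equation}\label{eq:key}
\tP\{\tilde T(\cD_k)-T(\cD_k)<-s_k\}\le\varepsilon.
\end{equation}
Indeed, if $s_k=2\hat N_k$, the probability is zero by \eqref{eq:flip}. Otherwise $s_k\ge T(\cD_k)+t\sqrt{|\cD_k|}$, and Hoeffding's bound applies to $\tilde T(\cD_k)$. Splitting $\tilde T_k-T_k$ over $\cN_k$ and $\cD_k$, we obtain
\begin{equation}\label{eq:compare}
\tP\{\tilde T_k\ge T_k-s_k\}\ge P_k^0-\varepsilon\qquad\text{on }\Omega_k.
\end{equation}
We always have $\hat P_k\ge3\varepsilon$. For $3\varepsilon\le u<1$, \eqref{eq:compare} gives
\[
\PP(\hat P_k\le u)\le\PP(P_k^0\le u-2\varepsilon)+\PP(\Omega_k^c)\le u.
\]
This proves (a).

For (b), let $P_k^*=\hat P_k$ on $\Omega_k$ and $P_k^*=1$ elsewhere. By \eqref{eq:compare}, $P_k^*\ge P_k^0$, so $P_k^*$ is valid given $\cH$. Given $\cH$, both $\hat P_k$ and $\Omega_k$ depend only on the signs in $\cN_k\cap\cJ$. These sets are disjoint, so the $P_k^*$ are conditionally independent. Finally, if $k\notin\cK_0$ then $\cS_k$ is disjoint from $\cN$, and $\hat P_k$ is $\cH$-measurable.
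\end{proof}

\subsection{Proof of Proposition~\ref{prop:steep}}

\begin{proof}
We keep the notation and Step 1 of the previous proof. Since $r=0$, every $j\in\cD_k$ has $w(Y_j(1))<w(Y_j(0))$. Let $\cD'$ consist of those $j\in\cD_k$ for which $g_j(Y_j(1))\le0\le g_j(Y_j(0))$ fails.

Units in $\cD_k\setminus\cD'$ have $V_j\le0$ under either assignment. By \eqref{eq:flip}, their contribution to $\tilde T_k-T_k$ is nonnegative. If $\cD'$ is always empty, it follows that $\Psh_k\ge P_k^0$. Conditional independence holds as in Step 4, which proves the last statement.

In general, \eqref{eq:steep} and \eqref{eq:mid} give $V_j\le S_jm_j-\delta/2$ on $\cD'$. Hence
\[
Q:=T(\cD')+\frac{\delta|\cD'|}4\le\sum_{l=1}^LQ_l',\qquad Q_l'=\sum_{j\in\cD'\cap\cF_l}\Big(S_jm_j-\frac\delta4\Big).
\]
For a fixed element of the list for fold $l$, the set $\cD'\cap\cF_l$ and the $m_j$ are fixed, and $\EE\exp\{(\delta/2)(S_jm_j-\delta/4)\}\le1$. As in Step 3, this gives $\EE e^{\delta Q_l'/2}\le2^b$ and then $\EE e^{\delta Q/(2L)}\le2^b$.

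So the event $\Omega_k=\{Q\le L(2b+t^2)/\delta\}$ has probability at least $1-\varepsilon$. On this event,
\[
T(\cD')+t\sqrt{|\cD'|}\le Q+t^2/\delta\le2L(2b+t^2)/\delta=s_k.
\]
Hoeffding's bound for $\tilde T(\cD')$ now gives \eqref{eq:key}, and the rest of Step 4 is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power}}

\begin{proof}
We drop the index $k$. Note that $t^2\ge2$.

(a) We have $t^2+4[t\|W\|-A]_+\le t^2+8tM\sqrt n\le9t^2M\sqrt n$. Therefore $\hat N\le9t^2n\min(1,M/\sqrt n)$. The first term in \eqref{eq:s} is at most $18t^2M\sqrt n$. Since $2b+t^2\le t^2(b+1)$, the second is at most $6t^2\{nL(b+1)\min(1,M/\sqrt n)\}^{1/2}$. Thus $s\le18t^2\Pi(n,M)\sqrt n$.

(b) The lower bound is immediate, and $\hat P-\Psh\le3\varepsilon+\tP\{T-s\le\tilde T<T\}$. The Berry--Esseen theorem for independent summands, with the constant of \citet{shevtsova}, gives
\begin{equation}\label{eq:BE}
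\sup_x\big|\tP(\tilde T\le\sigma x)-\Phi(x)\big|\le0.56\,\sigma^{-3}\sum_j|g_j(Y_j)|^3\le0.56/\sigma.
\end{equation}
The interval therefore has probability at most $s/(\sigma\sqrt{2\pi})+1.12/\sigma\le(s+3)/(2\sigma)$.

(c) This is Hoeffding's bound with $\sigma^2\le n$.

Finally, if no unit is harmed, then $-S_jW_j\le-S_jw(Y_j(0))$ for every $j$. Lemma~\ref{lem:flip} gives $\PP(-A>t\|W\|)\le\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

\begin{proof}
Put $\rho_0=\min(1,e\rho)$. Independently for each unit, draw $Y_j(0)\sim f_M$ and an independent $\xi_j\sim\mathrm{Bernoulli}(\rho_0)$. Set $Y_j(1)=Y_j(0)-\xi_j$, so that no unit benefits.

Write $\lambda(y)=f_M(y+1)/f_M(y)\in[e^{-1/M},e^{1/M}]$. Averaged over populations, control outcomes have law $f_M$, and treated outcomes have law $f^*(y)=f_M(y)\{1-\rho_0+\rho_0\lambda(y)\}$. The probabilities $q(s,y)=\PP(\xi_j=1\mid S_j=s,Y_j=y)$ are
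\[
q(-1,y)=\rho_0,\qquad q(1,y)=\frac{\rho_0\lambda(y)}{1-\rho_0+\rho_0\lambda(y)}.
\]
If $\rho_0=1$, both equal one. Otherwise both are at least $\rho_0\min\{1,\lambda(y)\}\ge\rho_0/e=\rho$. So $q\ge\rho$ in all cases.

For a given population, define the rules as follows. If $\xi_j=0$, report $O_j=0$. If $\xi_j=1$, the two potential outcomes differ, so $S_j$ is a function of $Y_j$. In that case report $O_j=S_j$ with probability $\rho/q(S_j,Y_j)$, and $O_j=0$ otherwise.

Averaged over populations, the triples $(S_j,Y_j,O_j)$ are independent, and $\PP(O_j=S_j\mid S_j,Y_j)=\rho$. The conditional law of the reports given the data is thus exactly that of the $\rho$-unblinded experiment. It remains to compare the two laws of $(Y_{[n]},Z_{[n]})$.

Since $|\lambda(y)-1|\le e^{1/M}-1\le(e-1)/M$, the Kullback--Leibler divergence per unit is
\[
\tfrac12\mathrm{KL}(f^*\,\|\,f_M)\le\tfrac12\rho_0^2\sum_yf_M(y)\{\lambda(y)-1\}^2\le\frac{\rho_0^2(e-1)^2}{2M^2}.
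\]
By Pinsker's inequality, the total variation distance is at most $\rho_0(e-1)\sqrt n/(2M)\le3\rho\sqrt n/M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $\rho=\min(1,\eta M/\sqrt n)$, and work in the $\rho$-unblinded experiment, with expectation $\EE_\rho$. Put $\cE=\{j:O_j\ne0\}$ and $U_j=S_j\sign(Y_j)$. The $U_j$ are independent fair signs, independent of $\cE$. For block $c$, let
\[
\Lambda_c=\sum_{j\in\text{block }c}O_j\sign(Y_j)=\sum_{j\in\cE\cap\text{block }c}U_j,
\]
and let $\pi_c=\sign(\Lambda_c)$, with ties broken by independent fair coins. We show that the law of $(Y_{[n]},Z_{[n]},\pi)$ arises exactly from a prespecified plan, and that a blinded analyst can imitate it under the null.

\medskip\noindent\emph{Step 1: the alternative.}
Define a population by
\[
(Y_j(1),Y_j(0))=
\begin{cases}(S_jY_j,\,-S_jY_j),&j\in\cE,\\ (Y_j,\,Y_j),&j\notin\cE.\end{cases}
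\]
Its observed outcomes under $Z_{[n]}$ are $Y_{[n]}$. Because $f_M$ is symmetric, the collection $\big(\cE,(S_jY_j)_{j\in\cE},(Y_j)_{j\notin\cE}\big)$ is independent of $Z_{[n]}$. The population and $\pi$ are functions of this collection and of the tie-breaking coins. They may therefore be drawn before the assignments.

Take the plan $\omega=\pi$. Then (a) holds, and any test $\psi$ has power $\EE_\rho\psi(Y_{[n]},Z_{[n]},\pi)$. Note that $\Lambda_c$ is the number of units in block $c$ that benefit minus the number that are harmed.

\medskip\noindent\emph{Step 2: the signal.}
We have $T_1=\sum_c\one\{\pi_c=1\}\sum_{j\in\text{block }c}U_j$. The terms are independent across blocks, and each has second moment at most $n/B$. So $\Var T_1\le n$. Units outside $\cE$ contribute zero to the mean, and $\Lambda_c$ is symmetric. So $\EE T_1=(B/2)\EE|\Lambda_1|$.

With $v=\rho n/B$, we have $\EE\Lambda_1^2=v$ and $\EE\Lambda_1^4\le v+3v^2$. H\"older's inequality gives
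\[
\EE|\Lambda_1|\ge\frac{(\EE\Lambda_1^2)^{3/2}}{(\EE\Lambda_1^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}\ge\frac12\min(v,\sqrt v).
\]
Using $B\rho\le n$, $B\ge L(b+1)/2$ and $\rho\ge\eta^2\min(1,M/\sqrt n)$, we obtain
\[
\frac{\EE T_1}{\sqrt n}\ge\frac14\min\big(\rho\sqrt n,\sqrt{B\rho}\big)
=\frac14\min\big(\eta M,\sqrt{B\rho}\big)\ge\frac{\eta\,\Pi(n,M)}{4\sqrt2}.
\]
This proves (b).

\medskip\noindent\emph{Step 3: imitation when $b\ge1$.}
Draw a null population as in Theorem~\ref{thm:sim}. Consider the analysis that computes the reports from the blinded outcomes, forms $\pi$, and reports $\omega=\pi$. It opens no unit. Each fold has $2^b$ possible score vectors, so the complexity is $(L,b)$.

A uniformly valid test rejects with probability at most $\alpha$ for each such population, and hence on average. The total variation distance in Theorem~\ref{thm:sim} is at most $3\eta$. Therefore $\EE_\rho\psi(Y_{[n]},Z_{[n]},\pi)\le\alpha+3\eta$.

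\medskip\noindent\emph{Step 4: imitation when $b=0$.}
Now the blocks are the folds. Add a fair sign $\chi$ to the seed, and report
\[
\omega_l=\chi\prod_{l'\ne l}\pi_{l'}.
\]
Each $O_j$ is computed from $Y_j$ and the seed, so $\omega_l$ does not depend on the data in $\cF_l$. The complexity is thus $(L,0)$. As in Step 3, $\EE_\rho\psi(Y_{[n]},Z_{[n]},\omega)\le\alpha+3\eta$.

The event $\{\chi=\prod_l\pi_l\}$ has probability $1/2$ and is independent of $(Y_{[n]},Z_{[n]},\pi)$. On this event $\omega=\pi$. Hence $\frac12\EE_\rho\psi(Y_{[n]},Z_{[n]},\pi)\le\alpha+3\eta$, which completes the proof of (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

\begin{proof}
(a) Put $e_j=Y_j-\mu(X_j)$ and $R_j=Y_j-\hat\mu_j=e_j+a_j$. Since $\max_j|R_j|=o_{\PP}(\log n)$, no score is clipped with probability tending to one.

Condition on the seed, the covariates and the outcomes outside $\cF_l$. For $j\in\cF_l$, the $a_j$ are then fixed, and the $e_j$ are independent with mean zero and bounded variance. So $\sum_{j\in\cF_l}e_ja_j\one\{|a_j|\le\log n\}$ has $L^2$ norm $O(\sqrt{n/L}\log n)$. Summing over the folds gives $\sum_je_ja_j=O_{\PP}(\sqrt{nL}\log n)=o_{\PP}(n)$. Hence, in probability,
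\[
n^{-1}\sum_jR_je_j\to\nu^2,\qquad n^{-1}\|R\|^2\to\nu^2+m.
\]
In particular, $\sigma_1$ has order $\sqrt n/\log n$.

Next, $M_1=O_{\PP}(n^{1/8})$, so $\Pi(n,M_1)=O_{\PP}(n^{-1/8})$. No unit is harmed, so Theorem~\ref{thm:power} gives $s_1=O_{\PP}(n^{3/8}\log n)$ and $\hat P_1-\Psh_1\to0$ in probability. By \eqref{eq:BE},
\[
\hat P_1=1-\Phi\Big(\sum_jS_jR_j/\|R\|\Big)+o_{\PP}(1).
\]

Now condition on the seed and $(X_{[n]},Y_{[n]})$, which fixes the $R_j$. By Bayes' rule, the $S_j$ are independent with means
\[
\tanh\Big(\frac{he_j}{2\nu^2\sqrt n}\Big)=\frac{he_j}{2\nu^2\sqrt n}+O\big(|e_j|^3n^{-3/2}\big).
\]
So $\sum_jS_jR_j/\|R\|$ has conditional mean tending to $h/(2\sqrt{\nu^2+m})$ and conditional variance tending to one. Since $\max_j|R_j|/\|R\|\to0$, the Lindeberg theorem gives the claim.

(b) For fold $l$, let $\mathbf X$ be the $n'\times d$ training design, where $n'/n\to1$, and let $\mathbf X^+=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top$. The training responses are $\mathbf X\beta+\zeta+u$, with $|u_i|\le\Delta/2+h/(2\sqrt n)$. Thus $\hat\beta_l-\beta=\mathbf X^+\zeta+\mathbf X^+u$.

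The variable $\|\mathbf X^+\zeta\|^2/\nu^2$ is distributed as $\chi^2_d/\chi^2_{n'-d+1}$, a ratio of independent chi-squared variables. The smallest singular value of $\mathbf X$ is at least $\sqrt{n'}-\sqrt d-x$ with probability at least $1-e^{-x^2/2}$ \citep[Theorem~II.13]{ds}. So $\|\mathbf X^+u\|=O(\Delta)$ outside an exponentially unlikely event. A union bound over the folds gives, in probability,
\[
\max_l\Big|\|\hat\beta_l-\beta\|^2-\frac{\nu^2\gamma}{1-\gamma}\Big|\to0.
\]

Given the training data, the $a_j$ with $j\in\cF_l$ are independent $N(0,\|\hat\beta_l-\beta\|^2)$ variables. Gaussian and chi-squared tail bounds, with another union bound, show that the conditions of part (a) hold with $m=\nu^2\gamma/(1-\gamma)$. Then $\nu^2+m=\nu^2/(1-\gamma)$, as required.
\end{proof}

\end{document}
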